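# The evaluation complexity of global risk-averse optimization under implementation errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** This work studies the global minimization, over a cube $[0,L]^n$, of the Conditional Value-at-Risk (CVaR$_\alpha$) of a blackbox whose decision variables are perturbed by implementation errors. The blackbox is any measurable function with values in $[0,1]$, and it may be evaluated at any chosen point. The errors are independent and share a known density of bounded variation. For a risk level $\alpha=e^{-nE+o(n)}$ and any fixed accuracy in $(0,1)$, the minimax number of evaluations is shown to be $\alpha^{-1}e^{n\kappa(E)+o(n)}$. The function $\kappa$ is defined by a limit that involves only $L$ and the error density, and $\kappa(0)$ is the Shannon capacity of the channel from the nominal design to the implemented one. For Gaussian errors of standard deviation $\sigma\le L/8$, the function $\kappa$ is computed within $6(\sigma/L)^{2/3}$. The resulting formula moves from the Shannon entropy of the errors to their collision entropy, and freezes at an explicit critical risk level. For Gaussian errors, $E>0$ and $L/\sigma$ large enough, every nonadaptive method needs exponentially more evaluations than the proposed algorithm. Only evaluations are counted, not arithmetic operations.

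**Keywords:** Risk-averse optimization, Conditional Value-at-Risk, blackbox optimization, evaluation complexity, channel capacity

## 1 Introduction

A manufactured design is never exactly the nominal one, so its performance is a random variable. The designer may minimize its expectation, its worst case [4], or a risk measure lying between the two. The Conditional Value-at-Risk [15] is the mean of the worst fraction $\alpha$ of the outcomes. Approaching the worst case in dimension $n$ typically calls for a level $\alpha$ that is exponentially small in $n$.

Audet, Bigeon, Couderc and Kokkolaras [1] observe that implementation errors already average the objective, so that CVaR$_\alpha$ can be optimized without assuming that the blackbox is even continuous. Their stochastic approximation algorithm spends two evaluations per iteration and avoids a separate estimation of quantiles. Other error laws are reduced to a Gaussian form by a change of variables. Their convergence theorem concerns stationary points, as their Remark 1 points out, and it does not count evaluations. They note that small values of $\alpha$ are costly, a difficulty also addressed in [18]. The underlying question remains: how many evaluations does it take to reach the minimum, as a function of the dimension, the risk level and the error law?

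Global CVaR optimization is analyzed in [17] through hierarchical partitions, under smoothness assumptions. The closest results come from bandit problems in which each decision induces a known distribution of outcomes. Krishnamurthy et al. [13] bound the regret through the largest density of a smoothing kernel. Lattimore et al. [14] use truncated importance sampling from a fixed mixture, and obtain a bound through the second moment of the weights. Eldowa et al. [6] analyze the exponential weights algorithm of [2] through a chi-squared capacity, and give lower bounds for three families of distributions. These three works are risk-neutral. For Gaussian errors, each of their complexity measures is at least $(L/(\sigma\sqrt{4\pi}))^n$. It is also known that the sample size needed for importance sampling [5] or for simulating a channel output [10] is governed by Shannon information rather than by a second moment. To our knowledge, the exponential rate of the problem of [1] has not been determined.

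This work has three contributions. First, the rate is determined for independent errors with any common density of bounded variation. If $\alpha=e^{-nE+o(n)}$, then

$$\alpha^{-1}e^{n\kappa(E)+o(n)}$$

evaluations are necessary and sufficient on the cube. The value $\kappa(0)$, which covers every fixed $\alpha$, is a Shannon capacity. Second, for Gaussian errors with $\sigma\le L/8$, the rate is made explicit up to a factor $\exp(6n(\sigma/L)^{2/3}+o(n))$. It goes from

$$\frac1\alpha\Big(\frac{L}{\sigma\sqrt{2\pi e}}\Big)^n\quad\text{for }E=0\qquad\text{to}\qquad\frac1\alpha\Big(\frac{L}{\sigma\sqrt{4\pi}}\Big)^n\quad\text{for }E\ge\frac{2\log2-1}{4}.$$

Thus risk aversion can cost exponentially more than the expected factor $1/\alpha$. Third, for Gaussian errors with $E>0$ and $L/\sigma$ large, adaptive sampling is exponentially more efficient than any fixed design of experiments.

The main difficulty is the lower bound for $E>0$. The hard instances may hide more candidate designs than the channel can distinguish, and every other point of the cube must be made risky through the blackbox alone.

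Section 2 states the problem and defines $\kappa$. Section 3 presents the algorithm. Section 4 proves the matching bounds. Section 5 treats uniform and Gaussian errors, and Section 6 concludes.

## 2 The risk-averse problem and the capacity of the implementation errors

This section defines the evaluation complexity and the quantity that governs it. Logarithms are natural unless a base is shown.

### 2.1 The formulation of the problem

The problem considered is

$$\min_{\mathbf x\in\mathcal X}\ R_\alpha(\mathbf x):=\mathrm{CVaR}_\alpha\big(f(\mathbf x+\boldsymbol\xi_{\mathbf x},\boldsymbol\xi_{\mathbf p})\big),\tag{1}$$

where $\boldsymbol\xi_{\mathbf x}$ is the implementation error and $\boldsymbol\xi_{\mathbf p}$ represents uncertain parameters. The next two assumptions hold throughout.

**Assumption 1.**

a. The components of $\boldsymbol\xi_{\mathbf x}$ are independent, with a common known density $p$ of finite total variation $V$.

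b. The variable $\boldsymbol\xi_{\mathbf p}$ is independent of $\boldsymbol\xi_{\mathbf x}$, and its law is unknown.

c. The design set is $\mathcal X=[0,L]^n$. Neither $L>0$ nor $p$ depends on $n$.

**Assumption 2.**

a. The function $f$ is jointly measurable with values in $[0,1]$.

b. An evaluation consists of choosing $\mathbf y\in\mathbb R^n$ and observing $f(\mathbf y,\boldsymbol\xi_{\mathbf p})$ for a fresh copy of $\boldsymbol\xi_{\mathbf p}$.

Assumption 1.a covers all bounded unimodal densities, including the Gaussian, truncated Gaussian and uniform ones. Assumption 2.b means that the errors are simulated by the algorithm, as in [1].

Let $p_{\mathbf x}(\mathbf y)=\prod_i p(y_i-x_i)$, and use the same symbol for the corresponding measure. Let $\bar p(y)=\sup_{x\in[0,L]}p(y-x)$. Bounded variation gives

$$\|p_{\mathbf x}-p_{\mathbf x'}\|_1\le V\|\mathbf x-\mathbf x'\|_1,\qquad \Lambda:=\int\bar p\le1+LV.\tag{2}$$

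With $m_t(\mathbf y)=\mathbb E[(f(\mathbf y,\boldsymbol\xi_{\mathbf p})-t)_+]$, the formula of [15] reads

$$R_\alpha(\mathbf x)=\min_{t\in[0,1]}\rho_\alpha(\mathbf x,t),\qquad\rho_\alpha(\mathbf x,t)=t+\frac1\alpha\int p_{\mathbf x}m_t.\tag{3}$$

If $f$ takes values in $\{0,1\}$ and equals $1$ at $\mathbf y$ with probability $\beta(\mathbf y)$, this becomes

$$R_\alpha(\mathbf x)=\min\Big\{1,\ \frac1\alpha\int p_{\mathbf x}\beta\Big\}.\tag{4}$$

For $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$, the *evaluation complexity* $N_n(\alpha,\varepsilon)$ is the least $N$ with the following property. Some randomized adaptive algorithm makes $N$ evaluations and returns $\hat{\mathbf x}\in\mathcal X$ such that, for every blackbox,

$$\mathbb E[R_\alpha(\hat{\mathbf x})]\le\min_{\mathcal X}R_\alpha+\varepsilon.$$

### 2.2 The capacity and its structural properties

A *prior* is a finitely supported probability $\pi$ on $\mathcal X$. Given a prior, draw $\mathbf X\sim\pi$ and $\mathbf Y\sim p_{\mathbf X}$, and set

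$$q=\sum_{\mathbf x}\pi(\mathbf x)p_{\mathbf x},\qquad W=\frac{p_{\mathbf X}(\mathbf Y)}{q(\mathbf Y)}.$$

The Shannon capacity $C$ is the supremum of $\mathbb E[\log W]$ over the priors in dimension one. It is positive because $p\ne p(\cdot-L)$, and it is at most $\log\Lambda$. For $\delta\in(0,1]$, define

$$K_n(\delta)=\sup\big\{\lambda\,\mathbb P(W\ge\lambda)\ :\ \pi\text{ a prior},\ \lambda>0,\ \mathbb P(W\ge\lambda)\ge\delta\big\}.\tag{5}$$

The chi-squared capacity of [6] is $\sup_\pi\mathbb E[W]-1$. Definition (5) is a weak form of this quantity that ignores events of probability less than $\delta$.

**Proposition 1.** *For all $n$ and $\delta$, we have $1\le K_n(\delta)\le\Lambda^n$. For every $E>0$, the limit*

$$\kappa(E)=\lim_{n\to\infty}\frac1n\log K_n(e^{-nE})$$

*exists. It is nondecreasing, concave and continuous in $E$, and it tends to $C$ as $E\downarrow0$.*

**Proof.** A point mass gives $K_n(\delta)\ge1$. Moreover,

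$$\lambda\,\mathbb P(W\ge\lambda)\le\mathbb E[W]=\int\frac{\sum_{\mathbf x}\pi(\mathbf x)p_{\mathbf x}^2}{q}\le\int\sup_{\mathbf x}p_{\mathbf x}\le\Lambda^n.$$

Product priors give $K_{n+n'}(\delta\delta')\ge K_n(\delta)K_{n'}(\delta')$. The limit therefore exists by Fekete's lemma, and it is midpoint concave. Since it is bounded and nondecreasing, it is concave and continuous on $(0,\infty)$.

Under the $n$-fold product of a one-dimensional prior, $\log W$ is a sum of i.i.d. integrable variables. The law of large numbers gives $\kappa(E)\ge C$.

For the converse we use Kemperman's theorem [12]: when $C$ is finite, there is a probability $q^*$ such that $\mathrm{KL}(p(\cdot-x)\,\|\,q^*)\le C$ for all $x\in[0,L]$. Passing to its normalized absolutely continuous part, we may take $q^*$ to be a density. Fix $\eta>0$ and set

$$r=e^{-\eta}q^*+(1-e^{-\eta})\,\bar p/\Lambda.$$

For $Y\sim p(\cdot-x)$, the variable $G=\log(p(Y-x)/r(Y))$ satisfies

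$$\mathbb E[G]\le C+\eta,\qquad G\le\log\frac{\Lambda}{1-e^{-\eta}},\qquad\mathbb P(G<-u)\le e^{-u}.$$

Taylor's formula then gives $\mathbb E[e^{sG}]\le e^{s(C+\eta)+cs^2}$ for $s\in(0,1]$, with $c$ independent of $x$. By Chernoff's bound, conditionally on $\mathbf X$, there is $E_1>0$ such that for every $n$ and every prior,

$$\mathbb P\big(p_{\mathbf X}(\mathbf Y)\ge e^{n(C+2\eta)}r^{\otimes n}(\mathbf Y)\big)\le e^{-nE_1}.$$

Markov's inequality gives $\mathbb P(r^{\otimes n}(\mathbf Y)\ge e^{n\eta}q(\mathbf Y))\le e^{-n\eta}$. Hence

$$\mathbb P(W\ge e^{n(C+3\eta)})\le e^{-nE_1}+e^{-n\eta},$$

and $\kappa(E)\le C+3\eta$ whenever $E<\min\{E_1,\eta\}$. □

We set $\kappa(0)=C$, so that $\kappa$ is continuous on $[0,\infty)$.

## 3 Stochastic approximation for global CVaR optimization

This section presents an algorithm that updates a distribution on the pairs $(\mathbf x,t)$, with one evaluation per iteration.

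### 3.1 The algorithm

The update is that of exponential weights [2], with truncated importance weights as in [14]. The sampling distribution is decoupled from the current weights, an idea used in [3]. Here it is chosen so that the second moment of the estimates is proportional to the current risk. This choice produces the factor $1/\alpha$ instead of $1/\alpha^2$.

Given a prior $\pi$ and $\delta\in(0,1)$, define

$$\lambda_\pi=\inf\{\lambda:\mathbb P(W>\lambda)\le\delta\},\qquad u^\pi_{\mathbf x}=p_{\mathbf x}\mathbf 1_{\{p_{\mathbf x}\le\lambda_\pi q\}},\qquad r_\pi=\frac{\sum_{\mathbf x}\pi(\mathbf x)(u^\pi_{\mathbf x})^2}{\nu_\pi\,q}.\tag{6}$$

Here $0/0=0$, and $\nu_\pi=\mathbb E[W\mathbf 1_{\{W\le\lambda_\pi\}}]>0$ makes $r_\pi$ a probability density.

**Algorithm 1.**

1. Set $\theta=\varepsilon/6$, $\delta=\theta\alpha$ and $\bar K=K_n(\delta)(1+\log(1/\delta))$.
2. Let $\mathcal G\subset\mathcal X$ be a product grid of mesh at most $\theta\alpha/(nV)$, with at most $2+nLV/(\theta\alpha)$ points per coordinate. Let $\mathcal T$ consist of $T=\lceil1/\theta\rceil+1$ equally spaced points from $0$ to $1$.
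3. Let $w^1$ be uniform on $\mathcal G\times\mathcal T$, and set
$$a=\frac{\theta}{T\bar K},\qquad N=\Big\lceil\frac{T\bar K\log(T|\mathcal G|)}{\theta^2\alpha}\Big\rceil.\tag{7}$$
4. For $k=1,\dots,N$:
   - Draw $t^k$ uniformly from $\mathcal T$, and let $\pi=w^k(\cdot\mid t^k)$.
   - Draw $\mathbf y^k\sim r_\pi$, and let $F^k$ be the result of an evaluation at $\mathbf y^k$.
   - For all $(\mathbf x,t)$, set
$$\hat\ell^k(\mathbf x,t)=\alpha t+T\,\mathbf 1_{\{t=t^k\}}(F^k-t)_+\frac{u^\pi_{\mathbf x}(\mathbf y^k)}{r_\pi(\mathbf y^k)},\qquad w^{k+1}\propto w^ke^{-a\hat\ell^k}.$$
5. Draw $(\hat{\mathbf x},\hat t)$ from $\frac1N\sum_{k=1}^Nw^k$ and return $\hat{\mathbf x}$.

### 3.2 Practical considerations

No quantile of the blackbox is estimated, since the level $\lambda_\pi$ is computed from known densities. Any upper bound on $K_n(\delta)$ may replace it in Step 1. The algorithm stores one weight per grid point, so its arithmetic cost is prohibitive in large dimension. Its purpose is to attain the smallest possible number of evaluations.

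## 4 Complexity analysis

The analysis proceeds in the following order.

- Proposition 2 proves the guarantee of Algorithm 1.
- Lemma 1 reduces lower bounds to the construction of a family of failure probabilities.
- Lemma 2 extracts a code from Definition (5).
- Lemma 3 allows the blackbox to penalize the designs that are far from this code.
- Proposition 3 combines these lemmas into a lower bound.

The main result is then stated in Theorem 1.

### 4.1 The upper bound

**Proposition 2.** *Algorithm 1 satisfies $\mathbb E[R_\alpha(\hat{\mathbf x})]\le\min_{\mathcal X}R_\alpha+\varepsilon$.*

**Proof.** We first bound $\nu_\pi$. If $0<\lambda<\lambda_\pi$, then $\mathbb P(W\ge\lambda)>\delta$, so $\mathbb P(W\ge\lambda)\le K_n(\delta)/\lambda$. It follows that $\lambda_\pi\le K_n(\delta)/\delta$ and

$$\nu_\pi\le\int_0^{\lambda_\pi}\min\{1,K_n(\delta)/\lambda\}\,d\lambda\le\bar K.$$

Let $\ell=\alpha\rho_\alpha$, let $\mathbb E_k$ denote expectation given the iterations before $k$, and write $\pi_t=w^k(\cdot\mid t)$. Since all weights are positive, $r_{\pi_t}>0$ wherever $u^{\pi_t}_{\mathbf x}>0$. Therefore

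$$\mathbb E_k[\hat\ell^k(\mathbf x,t)]=\alpha t+\int u_{\mathbf x}^{\pi_t}m_t.$$

For any prior, the truncation removes an average mass $\mathbb P(W>\lambda_\pi)\le\delta$. As $0\le m_t\le1$, we get

$$\mathbb E_k[\hat\ell^k]\le\ell,\qquad\mathbb E_k\langle w^k,\hat\ell^k\rangle\ge\langle w^k,\ell\rangle-\delta.\tag{8}$$

Let $w^k(t)$ denote the marginal weight of $t$. Using $(\alpha t)^2\le\alpha t$, $(F^k-t)_+^2\le(F^k-t)_+$ and (6), we obtain

$$\begin{aligned}\mathbb E_k\langle w^k,(\hat\ell^k)^2\rangle&\le2\sum_tw^k(t)\Big(\alpha t+T\int m_t\,\frac{\sum_{\mathbf x}\pi_t(\mathbf x)(u^{\pi_t}_{\mathbf x})^2}{r_{\pi_t}}\Big)\\&\le2\sum_tw^k(t)\Big(\alpha t+T\nu_{\pi_t}\sum_{\mathbf x}\pi_t(\mathbf x)\int m_tp_{\mathbf x}\Big)\le2T\bar K\langle w^k,\ell\rangle.\end{aligned}\tag{9}$$

The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ shows that, for every grid point $(\mathbf x,t)$,

$$-\log(T|\mathcal G|)-a\sum_k\hat\ell^k(\mathbf x,t)\le\sum_k\log\langle w^k,e^{-a\hat\ell^k}\rangle\le\sum_k\Big(-a\langle w^k,\hat\ell^k\rangle+\frac{a^2}2\langle w^k,(\hat\ell^k)^2\rangle\Big).$$

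Let $\ell^*$ be the minimum of $\ell$ on the grid, and let $A=\frac1N\sum_k\mathbb E\langle w^k,\ell\rangle$. Taking expectations and using (7)–(9) gives

$$A\le\ell^*+2\theta\alpha+\theta A.$$

The choice $t=1$ shows that $\ell^*\le\alpha$. Since $\theta\le1/6$, it follows that $A\le2\alpha$, and then $A\le\ell^*+4\theta\alpha$.

By (2), moving $\mathbf x$ to the grid changes $\rho_\alpha$ by at most $\theta$. Rounding $t$ upward increases it by at most $\theta$. Hence

$$\mathbb E[R_\alpha(\hat{\mathbf x})]\le A/\alpha\le\min_{\mathcal X}R_\alpha+6\theta.\qquad\square$$

### 4.2 The lower bound

**Lemma 1.** *Let $c$ be uniform on a finite set. Let $\beta_0$ and the $\beta_c$ be measurable functions on $\mathbb R^n$ with finitely many values, such that $0\le\beta_c\le\beta_0\le1$. Let $R^c$ be given by (4) with $\beta=\beta_c$. Suppose that for all $\mathbf y\in\mathbb R^n$ and $\mathbf x\in\mathcal X$,*

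$$\mathbb E_c[\beta_0(\mathbf y)-\beta_c(\mathbf y)]\le\Delta,\qquad\mathbb E_c[R^c(\mathbf x)]\ge1-\eta,\qquad\mathbb E_c[\min_{\mathcal X}R^c]\le\eta.$$

*Then every algorithm that has accuracy $\varepsilon$ on all deterministic $\{0,1\}$-valued blackboxes makes at least $(1-\varepsilon-2\eta)/\Delta$ evaluations.*

**Proof.** Partition $\mathbb R^n$ into countably many cells of volume at most $\tau$ on which all these functions are constant. Attach independent uniform variables to the cells, and let $U(\mathbf y)$ be the variable of the cell containing $\mathbf y$. Set $f_c(\mathbf y)=\mathbf 1_{\{U(\mathbf y)\le\beta_c(\mathbf y)\}}$, and define $f_0$ likewise.

The variable $\int p_{\mathbf x}f_c$ has mean $\int p_{\mathbf x}\beta_c$ and variance at most $\tau(\sup p)^n$. By (2) and compactness, the risk of $f_c$ converges to $R^c$ uniformly on $\mathcal X$, in probability, as $\tau\to0$. The output $\hat{\mathbf x}_c$ of the algorithm on $f_c$ therefore satisfies $\mathbb E[R^c(\hat{\mathbf x}_c)]\le\varepsilon+\eta+o(1)$.

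Run the algorithm on $f_0$ with the same internal randomness. This run is independent of $c$, so its output satisfies $\mathbb E[R^c(\hat{\mathbf x}_0)]\ge1-\eta$. The two runs coincide unless the run on $f_0$ visits a cell where $\beta_c<U\le\beta_0$. At the first visit to a cell, its variable is uniform and independent of the past. With $N$ evaluations, this event thus has probability at most $N\Delta$. Letting $\tau\to0$ gives $1-\eta-N\Delta\le\varepsilon+\eta$. □

The next lemma builds a code whose decoder may seldom answer, but is almost always right when it does. The proof uses random coding with a likelihood ratio threshold, as in erasure decoding [8].

**Lemma 2.** *Let $k\ge1$, $\delta,\gamma\in(0,1)$ and $J=\lceil\log_2(2/\delta)\rceil$. There exist points $\mathbf z_1,\dots,\mathbf z_M\in[0,L]^k$, disjoint measurable sets $Z_1,\dots,Z_M\subset\mathbb R^k$ and a number $s\ge\delta/4$ such that, for every $i$,*

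$$p_{\mathbf z_i}(Z_i)=s,\qquad p_{\mathbf z_i}\Big(\bigcup_{j\ne i}Z_j\Big)\le\gamma s,\qquad\frac{\gamma K_k(\delta)}{256J}\le Ms\le\Lambda^k.$$

**Proof.** Choose $\pi$ and $\lambda$ such that $s_0=\mathbb P(W\ge\lambda)\ge\delta$ and $\lambda s_0\ge K_k(\delta)/2$. Let $B_{\mathbf x}=\{p_{\mathbf x}\ge\lambda q\}$ and $s_{\mathbf x}=p_{\mathbf x}(B_{\mathbf x})$. Then $\sum\pi(\mathbf x)s_{\mathbf x}=s_0$ and $q(B_{\mathbf x})\le s_{\mathbf x}/\lambda$.

The points with $s_{\mathbf x}\le s_0/2$ contribute at most $s_0/2$ to this sum. The interval $(s_0/2,1]$ is covered by $J$ intervals $(u,2u]$ with $u\ge s_0/2$. For one of them, the set $A=\{\mathbf x:u<s_{\mathbf x}\le2u\}$ has a mass $\mu=\pi(A)$ with $u\mu\ge s_0/(4J)$.

Draw $M_0=\lceil\gamma\lambda\mu/8\rceil$ independent points $\mathbf z_i$ from $\pi(\cdot\mid A)$. Since $\mathbb E[p_{\mathbf z_i}]\le q/\mu$, we have

$$\mathbb E\sum_{j\ne i}p_{\mathbf z_i}(B_{\mathbf z_j})\le(M_0-1)\frac{2u}{\lambda\mu}\le\frac{\gamma u}4.$$

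By Markov's inequality, for some draw this sum is at most $\gamma u/2$ for $M\ge M_0/2$ indices $i$. Keep these indices. For each of them, the set $B_{\mathbf z_i}\setminus\bigcup_{j\ne i}B_{\mathbf z_j}$ has $p_{\mathbf z_i}$-mass at least $u/2$. Since this measure has no atoms, the set contains a subset $Z_i$ of mass exactly $s=u/2$.

Then $s\ge\delta/4$ and $Ms\ge\gamma\lambda\mu u/32\ge\gamma\lambda s_0/(128J)$. Finally, disjointness gives $Ms\le\int\sup_{\mathbf x}p_{\mathbf x}\le\Lambda^k$. □

**Lemma 3.** *The functions $\mathbf x\mapsto\int p_{\mathbf x}g$, with $g$ bounded and measurable on $\mathbb R^k$, are dense in $C([0,L]^k)$.*

**Proof.** These functions are continuous by (2). If a finite signed measure $\mu$ on $[0,L]^k$ annihilates all of them, then $\mu*p^{\otimes k}=0$. The Fourier transform of $p^{\otimes k}$ is nonzero near the origin, so that of $\mu$ vanishes there. The latter is entire because $\mu$ has compact support. Hence $\mu=0$, and the Hahn–Banach theorem gives the result. □

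The function $g$ provided by Lemma 3 may be enormous, so it cannot be added to a blackbox with values in $[0,1]$. We use it instead as a test statistic, averaged over many blocks of a fixed size $k$. The two-level structure resembles code concatenation [7].

**Proposition 3.** *Let $\varepsilon\in(0,1)$ and $-\frac1n\log\alpha_n\to E\in[0,\infty)$. Then*

$$\liminf_{n\to\infty}\frac1n\log N_n(\alpha_n,\varepsilon)\ge E+\kappa(E),$$

*even if only deterministic $\{0,1\}$-valued blackboxes are allowed.*

**Proof.** Write $\alpha=\alpha_n$. Suppose first that $E=0$, and let $0<C'<C$. The channel coding theorem [9] provides $M=\lceil e^{nC'}\rceil$ points $\mathbf z_c\in\mathcal X$ and disjoint sets $Z_c$ with $\min_cp_{\mathbf z_c}(Z_c)\to1$. Take $\beta_0=\alpha$ and $\beta_c=\alpha(1-\mathbf 1_{Z_c})$. Then $R^c(\mathbf x)=1-p_{\mathbf x}(Z_c)$, and Lemma 1 applies with $\Delta=\alpha/M$ and $\eta\to0$. This settles the case $E=0$.

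Suppose now that $E>0$.

*Step 1: the parameters.* Fix $E'\in(0,E)$ and $\zeta\in(0,1/6)$, and set $\gamma=16^{-1/\zeta}$. Apply Lemma 2 with $\delta=e^{-kE'}$. As $k\to\infty$,

$$\frac1k\log(Ms)\ge\kappa(E')-o(1),\qquad\frac1k\log M\le\log\Lambda+E+o(1).\tag{10}$$

Since $\kappa(E')\ge C>0$, every large $k$ satisfies $M\ge16$ and $\log128<k(E-E')$. Fix such a $k$ and let $b=\lfloor n/k\rfloor$. Vectors are split into $b$ blocks of size $k$, and the blackbox ignores the remaining coordinates. Set

$$D=\alpha\,(32/s)^b.$$

Because $s\ge e^{-kE'}/4$, we have $D\le1$ for large $n$.

*Step 2: the test.* Call $\mathbf z\in[0,L]^k$ *labelled* if $p_{\mathbf z}(Z_i)>s/2$ for some $i$, and let its label be the least such $i$. The labelled points form a relatively open set containing every $\mathbf z_i$. Choose a continuous $\psi:[0,L]^k\to[0,1]$ that vanishes at the $\mathbf z_i$ and equals $1$ at the unlabelled points.

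By Lemma 3, there is a bounded $g$ with $|\int p_{\mathbf z}g-\psi(\mathbf z)|\le\zeta/4$ for all $\mathbf z$. Let $S(\mathbf y)=\frac1b\sum_{j=1}^bg(\mathbf y_j)$. By Chebyshev's inequality, under any $p_{\mathbf x}$ the statistic $S$ deviates from its mean by $\zeta/4$ or more with probability at most

$$\omega=\frac{16\|g\|_\infty^2}{\zeta^2b}.$$

Since $g$ does not depend on $n$, we have $\omega\to0$.

*Step 3: the instances.* Let $\chi=1$ on $\bigcup_iZ_i$ and $\chi=\gamma s$ elsewhere. For a word $c\in\{1,\dots,M\}^b$, let

$$H_c=\{\mathbf y:\ \mathbf y_j\notin Z_{c_j}\text{ for fewer than }2\zeta b\text{ indices }j\}.$$

Define

$$\beta_c(\mathbf y)=\max\Big\{\alpha\mathbf 1_{\{S(\mathbf y)>\zeta/2\}},\ \ D\,\mathbf 1_{\{\mathbf y\notin H_c\}}\prod_{j=1}^b\chi(\mathbf y_j)\Big\},$$

and define $\beta_0$ in the same way without the factor $\mathbf 1_{\{\mathbf y\notin H_c\}}$.

The sets $Z_i$ are disjoint, so a fixed $\mathbf y$ belongs to $H_c$ for at most a fraction $2^bM^{-(1-2\zeta)b}$ of the words. The first condition of Lemma 1 therefore holds with

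$$\Delta=\alpha\Big(\frac{64M^{2\zeta}}{Ms}\Big)^b.\tag{11}$$

*Step 4: one design is safe.* Let $\mathbf x=(\mathbf z_{c_1},\dots,\mathbf z_{c_b})$. The mean of $S$ is at most $\zeta/4$, so the first term of $\beta_c$ contributes at most $\alpha\omega$ to $\int p_{\mathbf x}\beta_c$.

In block $j$, the integral of $p_{\mathbf z_{c_j}}\chi$ equals $s$ over $Z_{c_j}$ and is at most $2\gamma s$ over its complement. Summing over the set $I$ of blocks with $\mathbf y_j\notin Z_{c_j}$, the second term contributes at most

$$D\sum_{|I|\ge2\zeta b}s^{b-|I|}(2\gamma s)^{|I|}\le D\,(4s\gamma^{2\zeta})^b=\alpha\,2^{-b}.$$

Thus $\min_{\mathcal X}R^c\le\omega+2^{-b}$ for every $c$.

*Step 5: each design is risky for most words.* Let $\mathbf x\in\mathcal X$. If more than $\zeta b$ of its blocks are unlabelled, then the mean of $S$ is at least $3\zeta/4$. In this case $R^c(\mathbf x)\ge1-\omega$ for every $c$.

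Otherwise, let $e_j$ denote the label of block $j$ when it has one. Suppose that $e_j\ne c_j$ for at least $2\zeta b$ labelled blocks. Every $\mathbf y$ with $\mathbf y_j\in Z_{e_j}$ in all labelled blocks then lies outside $H_c$. Integrating over these $\mathbf y$, and using $\chi\ge\gamma s$ in the unlabelled blocks, gives

$$\int p_{\mathbf x}\beta_c\ge D\,(s/2)^b\gamma^{\zeta b}=\alpha.$$

Hence $R^c(\mathbf x)=1$. The remaining words agree with the labels in more than $(1-3\zeta)b$ blocks, so their proportion is at most $2^bM^{-b/2}\le2^{-b}$.

*Step 6: conclusion.* Lemma 1 applies with $\eta=\omega+2^{-b}\to0$. By (11),

$$\liminf_{n\to\infty}\frac1n\log N_n(\alpha_n,\varepsilon)\ge E+\frac{\log(Ms)-2\zeta\log M-\log64}{k}.$$

Let $k\to\infty$ using (10), then $\zeta\to0$, and finally $E'\uparrow E$. □

**Theorem 1.** *Under Assumptions 1 and 2, let $\varepsilon\in(0,1)$, and let $\alpha_n\in(0,1]$ satisfy $-\frac1n\log\alpha_n\to E\in[0,\infty)$. Then*

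$$\lim_{n\to\infty}\frac1n\log N_n(\alpha_n,\varepsilon)=E+\kappa(E),$$

*and Algorithm 1 attains this rate. In particular, for every fixed risk level, the limit is the Shannon capacity $C$.*

**Proof.** The lower bound is Proposition 3. For any $E'>E$ and large $n$, we have $K_n(\varepsilon\alpha_n/6)\le K_n(e^{-nE'})$. The number $N$ in (7) is then at most $\alpha_n^{-1}K_n(e^{-nE'})$ times a polynomial in $n$. Proposition 2 bounds the upper limit by $E+\kappa(E')$. Let $E'\downarrow E$. □

**Remark 1.** The rate does not depend on $\varepsilon$, so it is a sharp threshold. With a budget of larger exponential rate, the worst-case error can be made to tend to $0$. With a budget of smaller rate, it tends to $1$, which is the whole range of the blackbox.

## 5 Explicit rates

Section 5.1 computes $\kappa$ for two error laws. Section 5.2 compares Algorithm 1 with nonadaptive methods.

### 5.1 Uniform and Gaussian errors

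Suppose that the errors are uniform on an interval of length $w$, and that $L/w$ is an integer. Then $\Lambda=1+L/w$, and the uniform prior on $\{0,w,\dots,L\}$ gives $C\ge\log\Lambda$. By Proposition 1, $\kappa(E)=\log(1+L/w)$ for every $E$. For instance, the bounds and errors of the Rosenbrock test in [1] give a worst-case complexity of $7^{n+o(n)}/\alpha$.

Gaussian errors behave differently. Let $d(v)=(v-1-\log v)/2$, and let $v_E\in(0,1]$ solve $d(v_E)=E$. Define

$$h(E)=\tfrac12\log(2\pi)+\min_{v_E\le v\le1}\Big\{\frac v2+d(v)\Big\}.$$

The function in braces is convex, with its minimum at $v=1/2$. With $E_c=d(1/2)=(2\log2-1)/4\approx0.0966$, this gives

$$h(E)=\begin{cases}\tfrac12\log(2\pi)+v_E/2+E&\text{if }E\le E_c,\\[2pt]\tfrac12\log(4\pi)&\text{if }E\ge E_c.\end{cases}$$

The value $h(0)=\frac12\log(2\pi e)$ is the Shannon entropy of the standard Gaussian law, and $\frac12\log(4\pi)$ is its collision entropy.

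In the proofs of this section we rescale to $\sigma=1$. We write $\phi_v$ for the density of $\mathcal N(0,vI_n)$, $\boldsymbol\xi$ for a standard Gaussian vector, and $\mathcal X_r$ for the set of points within Euclidean distance $r$ of $\mathcal X$. For $v\in(0,1)$, the Chernoff and Cramér bounds state that

$$e^{-nd(v)-o(n)}\le\mathbb P(\|\boldsymbol\xi\|^2\le nv)\le e^{-nd(v)}.\tag{12}$$

An upper bound on $\kappa$ must cover all priors, not only product priors. The next lemma achieves this through the positive definiteness of the Gaussian kernel. Positive definiteness plays a similar role for expurgated error exponents in [11].

**Lemma 4.** *Let $\pi$ be a prior, $q=\phi_1*\pi$ and $v\in(0,1)$. If $q\le\tau$ on a measurable set $S\subset\mathcal X_{\sqrt n}$, then*

$$\int_S\phi_v*\pi\le4\tau\operatorname{vol}(\mathcal X_{2\sqrt n}).$$

**Proof.** Let $g=(\phi_v*\pi)\mathbf 1_S$, $m=\int g$ and $G=\phi_{(1-v)/2}*g$. Since $\phi_{1-v}*g\le q$, we have

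$$\int G^2=\int g\,(\phi_{1-v}*g)\le\int gq\le\tau m.$$

By Markov's inequality, $\phi_{(1-v)/2}$ gives mass at least $1/2$ to the ball of radius $\sqrt n$. Thus $G$ has mass at least $m/2$ on $\mathcal X_{2\sqrt n}$. The Cauchy–Schwarz inequality gives $m^2/4\le\tau m\operatorname{vol}(\mathcal X_{2\sqrt n})$. □

**Theorem 2.** *Suppose that the errors are Gaussian with standard deviation $\sigma\le L/8$. Then, for every $E\ge0$,*

$$\log\frac L\sigma-h(E)\ \le\ \kappa(E)\ \le\ \log\frac L\sigma-h(E)+6\Big(\frac\sigma L\Big)^{2/3}.$$

**Proof.** By continuity, we may assume that $E>0$.

*Lower bound.* In each coordinate, take the uniform prior on $m$ points spaced by $L/m$. Its output density is at most $1/L+1/m$. For $v\in(v_E,1)$, the event $\|\mathbf Y-\mathbf X\|^2\le nv$ therefore implies

$$W\ge(1/L+1/m)^{-n}(2\pi)^{-n/2}e^{-nv/2}.$$

By (12), this event has probability $e^{-nd(v)-o(n)}$, which exceeds $e^{-nE}$ for large $n$. Substitute in (5), let $n\to\infty$ and then $m\to\infty$, and optimize over $v$.

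*Upper bound.* Let $\eta=L^{-2/3}\le1/4$. For every $r>0$,

$$\operatorname{vol}(\mathcal X_r)\le e^{\eta r^2}\int e^{-\eta\operatorname{dist}(\mathbf y,\mathcal X)^2}d\mathbf y=e^{\eta r^2}\big(L+\sqrt{\pi/\eta}\big)^n\le L^ne^{\eta r^2+2\eta n}.\tag{13}$$

Take any prior and any $\lambda$ such that $s=\mathbb P(W\ge\lambda)\ge e^{-nE}$. For integers $j\ge1$, let $A_j$ be the event that $W\ge\lambda$ and $j-1<\|\mathbf Y-\mathbf X\|^2\le j$. Fix $v_0\in(0,v_E)$. By (12), for all large $n$, independently of the prior,

$$\frac s2\le\sum_{j>nv_0}\mathbb P(A_j).\tag{14}$$

On $A_j$, the point $\mathbf Y$ belongs to

$$S_j=\{\mathbf y\in\mathcal X_{\sqrt j}:\ q(\mathbf y)\le\tau_j\},\qquad\tau_j=\lambda^{-1}(2\pi)^{-n/2}e^{-(j-1)/2}.$$

Suppose that $v=j/n<1$. On the ball of radius $\sqrt{nv}$, we have $\phi_1\le e^{-nd(v)}\phi_v$. Lemma 4 and (13) give

$$\lambda\,\mathbb P(A_j)\le\lambda e^{-nd(v)}\int_{S_j}\phi_v*\pi\le4\sqrt e\,\Big(\frac{Le^{6\eta}}{\sqrt{2\pi}}\Big)^ne^{-n(v/2+d(v))}.$$

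If $j\ge n$, then $\mathbb P(A_j)\le\int_{S_j}q\le\tau_j\operatorname{vol}(\mathcal X_{\sqrt j})$. Summing the resulting geometric series gives

$$\lambda\sum_{j\ge n}\mathbb P(A_j)\le\frac{\sqrt e}{1-e^{-1/4}}\Big(\frac{Le^{3\eta}}{\sqrt{2\pi}}\Big)^ne^{-n/2}.$$

Substituting both bounds in (14) yields

$$\kappa(E)\le\log L-\tfrac12\log(2\pi)-\min_{v_0\le v\le1}\Big\{\frac v2+d(v)\Big\}+6\eta.$$

Let $v_0\uparrow v_E$. □

**Remark 2.** For Gaussian errors, $\kappa(E)>C$ for every $E>0$ and every $L>0$. Indeed, a finitely supported prior attains $C$ [16]. Under its products, $\log W$ is a sum of nonconstant i.i.d. variables with mean $C$ and finite exponential moments near zero. Cramér's theorem gives $\kappa(E)\ge C+u-O(u^2)$ for small $u>0$. So, unlike in the uniform example, risk aversion costs exponentially more than the factor $1/\alpha$.

### 5.2 Comparison with nonadaptive methods

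A common practice is to evaluate the blackbox on a fixed design of experiments, fit a surrogate, and minimize its risk. Let $N_n^{\rm fix}(\alpha,\varepsilon)$ be the evaluation complexity when all evaluation points are chosen, possibly at random, before any value is observed.

**Theorem 3.** *Suppose that the errors are Gaussian with standard deviation $\sigma\le L/8$. Let $\varepsilon\in(0,1)$ and $-\frac1n\log\alpha_n\to E\in(0,\infty)$. Then*

$$\liminf_{n\to\infty}\frac1n\log N_n^{\rm fix}(\alpha_n,\varepsilon)\ge\log\frac L\sigma-\frac12\log(2\pi ev_E).$$

*Consequently,*

$$\liminf_{n\to\infty}\frac1n\log\frac{N_n^{\rm fix}(\alpha_n,\varepsilon)}{N_n(\alpha_n,\varepsilon)}\ge\min\{E,E_c\}-6\Big(\frac\sigma L\Big)^{2/3}.$$

**Proof.** Write $\alpha=\alpha_n$ and

$$\Gamma(v)=\log L-\tfrac12\log(2\pi ev)=\log L-\tfrac12\log(2\pi)-\frac v2+d(v).$$

Since $L\ge8$, we have $\Gamma(v_E)>E$. Choose $v\in(v_E,1)$ with $\Gamma(v)>E$, then $\zeta>0$ with $\sqrt v-\sqrt{2\zeta}>\sqrt{v_E}$, and an integer $m>1/(1-\varepsilon)$.

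Draw centres $\mathbf c_1,\dots,\mathbf c_m$ uniformly in $\mathcal X$ and an index $I$ uniformly in $\{1,\dots,m\}$, all independently. The *core* of $\mathbf c_i$ is the ball of radius $\sqrt{nv}$ around it. Consider a $\{0,1\}$-valued blackbox whose failure probability $\beta$ equals

- $1$ on the cores of the centres $\mathbf c_i$ with $i\ne I$,
- $\alpha$ at the points farther than $\sqrt{n(1+\zeta)}$ from every centre,
- $0$ elsewhere.

A core has volume at most $(2\pi ev)^{n/2}$, so it contains a given point with probability at most $e^{-n\Gamma(v)}$. By (4),

$$\mathbb E[R_\alpha(\mathbf c_I)]\le\mathbb P\big(\|\boldsymbol\xi\|^2>n(1+\zeta)\big)+\frac{me^{-n\Gamma(v)}}{\alpha}\longrightarrow0.$$

Say that $\mathbf x$ is *close* to $\mathbf c_i$ if $\|\mathbf x-\mathbf c_i\|^2\le2\zeta n$. The variable $\|\mathbf u+\boldsymbol\xi\|^2$ has mean $n+\|\mathbf u\|^2$ and variance $2n+4\|\mathbf u\|^2$. Hence, if $\mathbf x$ is close to no centre, Chebyshev's inequality gives $R_\alpha(\mathbf x)\ge1-o(1)$, uniformly. If $\mathbf x$ is close to some $\mathbf c_i$ with $i\ne I$, then (12) gives, for large $n$,

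$$\int p_{\mathbf x}\beta\ge\mathbb P\big(\|\boldsymbol\xi\|\le(\sqrt v-\sqrt{2\zeta})\sqrt n\big)\ge\alpha.$$

Thus $R_\alpha(\mathbf x)\ge1-o(1)$ unless $\mathbf c_I$ is the only centre close to $\mathbf x$.

Couple the run of a nonadaptive algorithm with its run on the blackbox in which $\beta=0$ on all cores. Given the centres, the second run is independent of $I$. So $\mathbf c_I$ is the only centre close to its output with probability at most $1/m$. The $N$ evaluation points are independent of the centres, so the two runs differ with probability at most $Nme^{-n\Gamma(v)}$. Therefore

$$\varepsilon\ge1-\frac1m-Nme^{-n\Gamma(v)}-o(1).$$

The first claim follows by letting $v\downarrow v_E$.

For the second claim, let $v^*=\max\{1/2,v_E\}$. Then

$$\Gamma(v_E)-\big(E+\log L-h(E)\big)=\frac{v^*-v_E}{2}+d(v^*)\ge\min\{E,E_c\},$$

and Theorems 1 and 2 complete the proof. □

For $0<E\le E_c$, adaptivity therefore saves at least a factor $1/\alpha$, up to the boundary term in $\sigma/L$ and subexponential factors.

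## 6 Concluding remarks

This work determines the exponential rate of the number of evaluations needed to minimize CVaR$_\alpha$ globally on a cube. It covers arbitrary bounded measurable blackboxes and independent errors with a common density of bounded variation. It confirms the premise of [1] that implementation errors can replace regularity assumptions on the blackbox. It also shows that the cost depends on the error law: through its Shannon capacity at fixed risk levels, and through $\kappa$ at exponentially small ones.

For a general density and $E>0$, the value $\kappa(E)$ is given only as a limit, and we do not know whether it has a one-dimensional formula. Dependent errors, and errors that can be neither chosen nor observed, are not treated here.

## References

[1] Audet, C., Bigeon, J., Couderc, R., Kokkolaras, M.: Risk-adverse optimization by Conditional Value-at-Risk and stochastic approximation. Les Cahiers du GERAD G–2022–04 (2022)

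[2] Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM Journal on Computing 32(1), 48–77 (2002)

[3] Avner, O., Mannor, S., Shamir, O.: Decoupling exploration and exploitation in multi-armed bandits. In: International Conference on Machine Learning (2012)

[4] Bertsimas, D., Nohadani, O., Teo, K.M.: Robust optimization for unconstrained simulation-based problems. Operations Research 58(1), 161–178 (2010)

[5] Chatterjee, S., Diaconis, P.: The sample size required in importance sampling. Annals of Applied Probability 28(2), 1099–1135 (2018)

[6] Eldowa, K., Cesa-Bianchi, N., Metelli, A.M., Restelli, M.: Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282 (2024)

[7] Forney, G.D.: Concatenated Codes. MIT Press (1966)

[8] Forney, G.D.: Exponential error bounds for erasure, list, and decision feedback schemes. IEEE Transactions on Information Theory 14(2), 206–220 (1968)

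[9] Gallager, R.G.: Information Theory and Reliable Communication. Wiley (1968)

[10] Han, T.S., Verdú, S.: Approximation theory of output statistics. IEEE Transactions on Information Theory 39(3), 752–772 (1993)

[11] Jelinek, F.: Evaluation of expurgated bound exponents. IEEE Transactions on Information Theory 14(3), 501–505 (1968)

[12] Kemperman, J.H.B.: On the Shannon capacity of an arbitrary channel. Indagationes Mathematicae 36, 101–115 (1974)

[13] Krishnamurthy, A., Langford, J., Slivkins, A., Zhang, C.: Contextual bandits with continuous actions: smoothing, zooming, and adapting. Journal of Machine Learning Research 21 (2020)

[14] Lattimore, F., Lattimore, T., Reid, M.D.: Causal bandits: learning good interventions via causal inference. In: Advances in Neural Information Processing Systems (2016). arXiv:1606.03203

[15] Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for general loss distributions. Journal of Banking and Finance 26(7), 1443–1471 (2002)

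[16] Smith, J.G.: The information capacity of amplitude- and variance-constrained scalar Gaussian channels. Information and Control 18(3), 203–219 (1971)

[17] Torossian, L., Garivier, A., Picheny, V.: X-armed bandits: optimizing quantiles, CVaR and other risks. In: Asian Conference on Machine Learning (2019). arXiv:1904.08205

[18] Zhu, H., Hale, J., Zhou, E.: Simulation optimization of risk measures with adaptive risk levels. Journal of Global Optimization 70(4), 783–809 (2018)
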